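# Constant-rate diagonalization of an unknown quantum state up to a small perturbation: application to nonlinear properties without spectral promises

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for nonlinear properties of a density matrix $\rho$ usually reach its eigenvalues through polynomial approximation, and they pay for that resolution again in every run. We show that a spectral decomposition can instead be extracted once, at a constant cost per output. Let $r$ be the number of eigenvalues needed to carry all but $c\eta$ of the weight of $\rho$, for an absolute constant $c$. From $O(m+r^2/\eta)$ copies, in any dimension, we produce a classical probability vector $q$ and $m$ copies of $\sum_i\sqrt{q_i}|\phi_i\rangle|i\rangle$, up to an arbitrarily small constant error in trace distance. The vectors $\phi_i$ are exactly orthonormal, and the random state $\sum_iq_i|\phi_i\rangle\langle\phi_i|$ is within infidelity $\eta$ of $\rho$. No spectral gap and no knowledge of $r$ are needed. The copy count is optimal in the worst case when $m$ is at least a constant times $r^2$. Consequently, for tasks that tolerate such a perturbation, knowing the entire spectrum saves at most a constant factor and an additive $O(r^2/\eta)$ copies. The result extends to any fixed number of unknown states, which receive classical descriptions in one common frame. The procedures use collective operations, and our bounds concern copies, not gates.

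## I. INTRODUCTION

### A. Background

A nonlinear function of a density matrix is easy to evaluate once the matrix has been diagonalized. For an unknown state given as copies, there are two standard substitutes for diagonalization.

The first is tomography, whose cost grows with the dimension even at low rank [2, 3]. The second is density matrix exponentiation [4], followed by phase estimation or quantum singular value transformation (QSVT) [5]. It is dimension-free, but evolving for the time needed to resolve eigenvalues at scale $\delta$ consumes on the order of $\delta^{-2}$ copies [6]. This cost recurs in every run, and the scale $\delta$ is usually taken from a promise on the rank or the smallest eigenvalue.

Kato et al. [1] remove that promise for entropy estimation. They first identify a spectral cutoff $\lambda$ from the state and then choose a polynomial adapted to it, at a total cost of $\tilde O(\lambda^{-2}\varepsilon^{-2})$ copies. Each new task requires its own polynomial and tail analysis, and they leave relative entropy and other properties open.

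Their work suggests a task-independent question. Can a first stage identify all the spectral information that any later algorithm might be promised, and still hand over a constant fraction of the copies, sorted by eigenvector?

### B. Summary of the work

We show that it can, provided $\rho$ may be replaced by a nearby random state $\sigma$. Our channel outputs the spectrum of $\sigma$ as classical data, together with copies of a purification of $\sigma$ in Schmidt form. Measuring the purifying register gives an eigenvector of $\sigma$ with its exact eigenvalue attached. The same $\sigma$ underlies all outputs.

Some perturbation is unavoidable, since the eigenvectors of $\rho$ are not continuous functions of $\rho$. In exchange for it, the statements about $\sigma$ are exact. An algorithm that is guaranteed to work only for a specified spectrum can therefore be run on the output as a black box.

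Theorems 2 and 3 give the channel and its adaptive version. Theorem 4 treats several states, and Theorem 5 is the lower bound. Section VI gives applications to spectral promises, state preparation, nonlinear expectation values and relative entropy.

### C. Relation to prior works

Purity amplification extracts one eigenvector from copies of a state. It goes back to Ref. [7], and Ref. [8] treats arbitrary eigenstates and multiple outputs for nondegenerate spectra. That work also asks which coherent transformations of the spectrum are achievable. Ref. [9] avoids gap assumptions by using soft spectral filters. Principal component analysis with classical output has a cost proportional to the dimension [10].

The random purification channel [11, 3] converts $m$ copies into $m$ purifications with a Haar-random Schmidt basis on the ancilla. Random dimension reduction [12, 13] replaces the dimension by the exact rank for unitarily invariant tasks, but discards the embedding into the original space. Lowe and Tan [13] ask about inputs that are only close to low rank. Theorem 4 covers such inputs by a different procedure, and it retains the embedding.

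For entropy and the spectrum itself, optimal worst-case estimators are known [14, 15], and we do not improve them.

Our proof uses the following earlier ideas:

- random purification, with the ancilla dimension read from the Young diagram as in Ref. [3];
- a Gaussian version of Keyl's measurement [16];
- expansions in highest-weight coherent states [17];
- the description of weak Schur sampling by random words [18];
- the transfer of intertwiners between dimensions, which also underlies Refs. [12, 13].

The main new step is Lemma 9. It learns a Gram matrix exactly by running a measure-and-prepare channel inside an unknown subspace.

## II. PRELIMINARY

### A. Problem setup

Let $\rho$ act on $\mathcal H=\mathbb C^N$ with eigenvalues $\alpha_1\ge\alpha_2\ge\cdots$. Define
$$
\tau_s=\sum_{i>s}\alpha_i,\qquad r_\eta=\min\{s\ge1:\tau_s\le\eta\},\qquad
\lambda_\eta=\sup\Big\{\delta\in(0,1]:\sum_{\alpha_i\le\delta}\alpha_i\le\eta\Big\}.
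$$
The last quantity is the spectral cutoff of Ref. [1]. The letters $c,C$ denote positive absolute constants that may change from line to line.

For positive semidefinite $A,B$, the Bures distance $d_B(A,B)$ is the minimum of $\|X-Y\|_F$ over $XX^\dagger=A$ and $YY^\dagger=B$. It is a metric. For states, $d_B^2$ lies between the infidelity and twice the infidelity, and $d_B$ bounds the trace distance. We use the standard inequalities
$$
d_B(A,B)\le\|\sqrt A-\sqrt B\|_F\le\sqrt2\,d_B(A,B),\qquad d_B(\rho,A/\operatorname{tr}A)\le2d_B(\rho,A),
$$
$$
d_B\Big(\sum_jA_j,\sum_jB_j\Big)^2\le\sum_jd_B(A_j,B_j)^2 .
$$
By Mirsky's inequality, the sorted square roots of the eigenvalues of $A$ and $B$ are within Euclidean distance $d_B(A,B)$.

For a nonincreasing probability vector $q$ with $r$ positive entries and an isometry $W=\sum_{i\le r}|\phi_i\rangle\langle i|$, put
$$
\sigma=W\operatorname{diag}(q)W^\dagger,\qquad|\psi_{q,W}\rangle=\sum_{i\le r}\sqrt{q_i}\,|\phi_i\rangle|i\rangle .
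$$
A procedure **$(m,\eta,\vartheta)$-diagonalizes** $\rho$ if its output is within trace distance $\vartheta$ of
$$
\mathbb E_{q,W}\Big[\,|q\rangle\langle q|\otimes|\psi_{q,W}\rangle\langle\psi_{q,W}|^{\otimes m}\Big] \tag{1}
$$
for some distribution supported on pairs with $d_B(\rho,\sigma)^2\le\eta$. Any further classical outputs are included in the first register. Claims about the outputs refer to the support of this distribution.

### B. Poissonized copies and weak Schur sampling

For $A\succeq0$, let $\mathsf P(A)=e^{-\operatorname{tr}A}\bigoplus_pA^{\otimes p}/p!$. This is a Poisson number of copies of $A/\operatorname{tr}A$.

We identify an $N\times\ell$ matrix $X$ with a vector in $\mathcal H\otimes\mathbb C^\ell$. We write $|X\rangle=e^{-\|X\|_F^2/2}\bigoplus_pX^{\otimes p}/\sqrt{p!}$ for its coherent state, and $[X]$ for the average of that state over the phase of $X$. Thus $[X]$ is a Poisson number of copies of $X/\|X\|_F$, with marginal $\mathsf P(XX^\dagger)$ on $\mathcal H$.

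If $T$ is a contraction, *filtering by $T$* applies the Kraus operator $I\otimes T^{\mathsf T}$ to each copy and discards the failures. It maps $[X]$ to $[XT]$.

Let $V_\nu$ be the irreducible unitary-group representation with highest weight $\nu$, and let $\pi_\nu$ be its action. Weak Schur sampling on $\mathsf P(A)$ returns a Young diagram $\nu$ and leaves the state $\pi_\nu(A)/\operatorname{tr}\pi_\nu(A)$ on $V_\nu(\mathcal H)$. The bosonic Fock space decomposes as
$$
\operatorname{Fock}(\mathcal H\otimes\mathbb C^\ell)=\bigoplus_\nu V_\nu(\mathcal H)\otimes V_\nu(\mathbb C^\ell). \tag{2}
$$

Throughout, $h$ denotes the number of rows of $\nu$. For a sample size $n$, define
$$
k=\min\{s\ge1:n\tau_s\le s^2\},\qquad\text{so that}\qquad k\le s+\sqrt{n\tau_s}\ \text{ for every }s\ge1. \tag{3}
$$

**Lemma 1 (Diagram tails).**

(a) For $\mathsf P(A)$ with $\|A\|\le u$, we have $\Pr[\nu_1\ge15u]\le e^{\operatorname{tr}A/u-15u}$.

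(b) For $\mathsf P(t\rho)$ with $t\ge n$ and $y\ge k\sqrt{t/n}$, we have $\Pr[h>6y]\le e^{-y}$.

(c) For $\mathsf P(n\rho)$, we have $\Pr[h<(k-1)/8]\le e^{-(k-1)/8}$.

The proof is in Appendix A.

## III. RESULTS OVERVIEW

### A. Main theorems

**Theorem 2 (Diagonalization channel).** For all integers $m,w\ge1$, there is a channel on $O(m+w)$ copies that $(m,\eta_*,e^{-w})$-diagonalizes every state $\rho$, where
$$
\eta_*=C\min_{s\ge1}\Big[\tau_s+\frac{(s+w)^2}{m}\Big].
$$
It also outputs a number $\hat\eta$ with $d_B(\rho,\sigma)^2\le\hat\eta\le\eta_*$.

**Theorem 3 (Adaptive version).** Let $\eta\in(0,1)$ and $w\ge1$, and prescribe a number of outputs $m(q)$ for each spectrum $q$. There is an algorithm that, with no information about $\rho$, $(m(q),\eta,e^{-w})$-diagonalizes it. The vector $q$ has at most $r_{c\eta}$ entries, each at least $\lambda_{c\eta}/4$. Except with probability $e^{-w}$, the algorithm uses
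$$
O\big(\bar m+(r_{c\eta}+w)^2/\eta\big)
$$
copies. Here $\bar m$, assumed finite, is the supremum of $m(q)$ over spectra with those two properties.

**Theorem 4 (Several states).** Fix $p$. Let $\rho_1,\dots,\rho_p$ be unknown states with average $\bar\rho$, and let $r_*=\max_ar_{c_p\eta}(\rho_a)$, where $c_p>0$ depends only on $p$. There is an algorithm that $(m,\eta,e^{-w})$-diagonalizes $\bar\rho$ and also outputs classical density matrices $\hat\rho_a$, of size at most $pr_*$, such that
$$
d_B(\rho_a,W\hat\rho_aW^\dagger)^2\le\eta,\qquad\hat\rho_a\preceq2p\operatorname{diag}(q).
$$
It is not told $r_*$. Except with probability $e^{-w}$, it uses $O_p(m+(r_*+w)^2/\eta)$ copies.

**Theorem 5 (Optimality).** Let $r\ge C$, $\eta\le c$ and $m\ge Cr^2$. Suppose that, in every dimension, $n$ copies suffice to $(m,\eta,1/10)$-diagonalize all states of rank at most $r$. Then $n=\Omega(m+r^2/\eta)$.

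### B. Two-stage framework

**Stage 1 (Identification of a frame).** We measure a diagram $\nu$ and produce $[X]$ for a hidden matrix $X$ with few columns. The Gram–Schmidt vectors of $X$, weighted by the row lengths of $\nu$, approximate $n\rho$.

**Stage 2 (Exact orthonormalization).** We perturb $X$ inside its own range to a matrix $Y$, learn $Y^\dagger Y$ exactly, and retain $[Y/5]$. A known triangular filter then makes the columns exactly orthogonal.

The following parameters are used in Sections IV and V. Fix integers $n\ge w\ge1$. For a diagram $\nu$ with $h$ rows, put
$$
K=C_1(k+w),\qquad L=C_0(h+w),\qquad r=\#\{i:\nu_i\ge L\},\qquad D=\operatorname{diag}(\nu_1,\dots,\nu_r).
$$
The algorithm knows $L$, $r$ and $D$. The number $K$ appears only in the analysis.

Call $\nu$ *typical* if $(k+w)/10\le h+w\le7(k+w)$. By Lemma 1(b) and (c), the diagram of $\mathsf P(n\rho)$ is typical except with probability $2e^{-w}$. For the lower inequality, use (c) if $k-1>8w$. Otherwise it holds automatically.

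We first choose the integer $C_1$ so large that typical diagrams satisfy $h\le K$ and $h\,9^{2h}\le e^{K/4}$. We then choose $C_0$ so large that $L/K$ exceeds each absolute constant required below. The unnumbered constants in Lemmas 6–9 do not depend on $C_0$.

We repeatedly use that the unit sphere of $\mathbb C^j$ has a $1/4$-net of size $9^{2j}$. The norm of a Hermitian matrix is at most twice the largest absolute value of its quadratic form on this net.

## IV. IDENTIFICATION OF A FRAME

### A. The target ensemble

Let $v_\nu\in V_\nu(\mathbb C^h)$ be the unit highest-weight vector. We define a measurement $\mathcal M_\nu$ on $V_\nu(\mathbb C^\ell)$ as follows. Adjoin $v_\nu$, regard the result as a state of $\operatorname{Fock}(\mathbb C^\ell\otimes\mathbb C^h)$ through Eq. (2), and heterodyne every mode. The outcome is an $\ell\times h$ matrix $G$.

The $\nu$-component of $|G\rangle$ is proportional to the vectorization of $\pi_\nu(G)$. On an input proportional to $\pi_\nu(\beta)$, the outcome therefore has density proportional to
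$$
e^{-\|G\|_F^2}\,\big\|\pi_\nu(\sqrt\beta\,G)v_\nu\big\|^2. \tag{4}
$$

Two facts about $\mathcal M_\nu$ hold for every input. Let $x\in\mathbb C^h$ be a unit vector and $\Pi$ a projector of rank $d$. Let $N_{\Pi,x}$ count the photons in the modes $\operatorname{ran}\Pi\otimes\bar x$.

- **(G1)** The variable $\|\Pi Gx\|^2$ has a Gamma distribution with random shape $d+N_{\Pi,x}$. This is the usual law of the total heterodyne intensity of $d$ modes.
- **(G2)** The count $N_{I,x}$ is a sum of independent Bernoulli variables with total mean $\sum_i\nu_i|x_i|^2$. Indeed, it acts only on $v_\nu$, which can be realized as a tensor product of Slater determinants, one for each column of $\nu$.

A Gamma variable of shape $a$, or a Bernoulli sum of mean $a$, deviates from $a$ by more than $C(\sqrt{ay}+y)$ with probability at most $2e^{-y}$. We refer to this as Bernstein's inequality.

The *target ensemble* is defined by weak Schur sampling on $\mathsf P(n\rho)$, followed by $\mathcal M_\nu$ on $V_\nu(\mathcal H)$. Write $G_j$ for the first $j$ columns of the outcome, and set
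$$
X=\sqrt{n\rho}\;G_rD^{-1/2}. \tag{5}
$$
The algorithm will produce copies of $X$ without learning this $N\times h$ matrix $G$.

### B. Producing the ensemble

**Lemma 6 (Simulation).** There is a channel, independent of $\rho$, that maps $\mathsf P(9n\rho)$ to within trace distance $O(e^{-w})$ of $\mathbb E\big[|\nu\rangle\langle\nu|\otimes[X]\big]$.

With a full purification and very many copies, the ensemble is easy to produce. The proof reduces both resources by a sequence of hybrids.

*Proof.* Let $\mathcal R_\ell$ be the following random purification map. It performs weak Schur sampling and fails if the diagram $\lambda$ has more than $\ell$ rows. Otherwise it keeps $V_\lambda(\mathcal H)$ and adjoins the maximally mixed state of $V_\lambda(\mathbb C^\ell)$.

Let $\omega$ be a permutation-invariant state supported on diagrams with at most $\ell$ rows. By Eq. (2) and Schur's lemma, $\mathcal R_\ell(\omega)$ is the unique $U(\ell)$-invariant state on the Fock space with marginal $\omega$. Uniqueness has three consequences.

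- **(R1)** On such inputs, $\mathcal R_\ell$ commutes with discarding each copy independently with a fixed probability.
- **(R2)** On such inputs, $\mathcal R_{\ell'}$ with $\ell'\ge\ell$ equals $\mathcal R_\ell$ followed by a common Haar-random isometry $\mathbb C^\ell\to\mathbb C^{\ell'}$ on the ancillas.
- **(R3)** For $\ell\ge N$, $\mathcal R_\ell(\mathsf P(t\rho))$ is the average of $[\sqrt{t\rho}\,U]$ over Haar-random $N\times\ell$ matrices with $UU^\dagger=I$.

Define a protocol $\mathcal E(\ell,t)$ on the input $\mathsf P((n+t)\rho)$:

1. Apply $\mathcal R_\ell$. Assign each copy to a first group with probability $n/(n+t)$, and otherwise to a second group.
2. On the ancillas of the first group, measure $\nu$ and then $\mathcal M_\nu$. Call the outcome $G$, and put $\tilde G=G_rD^{-1/2}$.
3. If $n\|\tilde G\|^2>t$, fail. Otherwise filter the second group by the complex conjugate of $\sqrt{n/t}\,\tilde G$. Output the surviving copies and $\nu$.

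The actual channel is this protocol with $t=8n$, and with $\ell$ equal to the number of rows observed in step 1.

Suppose first that $\ell\ge N$. Given $U$ in (R3), the two groups are independent, and the ancilla marginal is the complex conjugate of $U^\dagger\rho U$. By Eq. (4), $(\nu,U\bar G)$ has the law of the target ensemble. The filter produces exactly $[X]$ whenever step 3 does not fail.

Next we bound the failure probability of step 3. Apply (G1) and (G2) with $\Pi=I$ and $x\propto D^{-1/2}y$, for $y$ in a net of $\mathbb C^r$. Bernstein's inequality shows that, for every input, every typical $\nu$ and every $\ell\ge K$,
$$
\Pr\big[\|\tilde G\|^2>4+C\ell/L\ \big|\ \nu\big]\le e^{-\ell/2}. \tag{6}
$$

For $b\ge0$, set $t_b=8\cdot4^bn$ and $\ell_b=36\cdot2^bK$. Let $\Omega_b$ be the subnormalized output of $\mathcal E(\ell_b,t_b)$ on the event that $\nu$ is typical and no step fails.

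To compare $\Omega_b$ and $\Omega_{b+1}$, run both protocols on $\mathsf P((n+t_{b+1})\rho)$, with the smaller protocol first discarding its surplus copies. By Lemma 1(b), the part of this input with more than $\ell_b$ rows has weight at most $e^{-2^bK}$.

On the remaining part, (R1) lets both protocols begin with $\mathcal R_{\ell_b}$. By (R2), the larger one then embeds the ancillas by an isometry $V$. If its outcome is $G'$, then $G=V^\dagger G'$ is an outcome of the smaller measurement, because the added modes are in vacuum. Moreover $\|\tilde G\|\le\|\tilde G'\|$.

When $n\|\tilde G'\|^2\le t_b$, neither protocol fails. In both, each copy enters the first group with probability $n/(n+t_{b+1})$, or reaches the output through the Kraus operator $\sqrt{n/(n+t_{b+1})}\,I\otimes\tilde G^\dagger$, or is discarded. The outputs therefore coincide on this event.

Since $L/K$ is large, $4+C\ell_{b+1}/L\le t_b/n$. Equation (6) gives
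$$
\|\Omega_b-\Omega_{b+1}\|_1\le2e^{-2^bK}+2e^{-\ell_{b+1}/2}.
$$
The same comparison, applied to each diagram separately and without discarding copies, shows that the corresponding output of the actual channel is within $O(e^{-K})$ of $\Omega_0$.

These errors sum to $O(e^{-K})$. Eventually $\ell_b\ge N$, so $\Omega_b$ converges to the target state restricted to typical $\nu$. That restriction has trace at least $1-2e^{-w}$, which proves the lemma. ∎

### C. Accuracy of the frame

In the target ensemble, $\sqrt\rho\,G$ has rank $h$ almost surely. Let $F=(f_1,\dots,f_h)$ be its Gram–Schmidt orthonormalization, and put $\Lambda=\sum_i\nu_i|f_i\rangle\langle f_i|$.

**Lemma 7 (Accuracy).** Except with probability $2e^{-K^2}$, we have $d_B(\Lambda,n\rho)\le10K$.

*Proof.* Upper triangular matrices act on $v_\nu$ by scalars. Hence $\pi_\nu(\sqrt\rho\,G)v_\nu$ is a multiple of the unit vector $\chi=\pi_\nu(F)v_\nu$. By Schur's lemma, the Gaussian average of $\pi_\nu(G)v_\nu v_\nu^\dagger\pi_\nu(G)^\dagger$ is a multiple of the identity. Together with Eq. (4), this gives
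$$
\mathbb E[\chi\chi^\dagger\mid\nu]=\pi_\nu(\rho)/\operatorname{tr}\pi_\nu(\rho).
$$
For Hermitian $H$, the sum of $H$ over all copies has expectation $\operatorname{tr}H\Lambda$ in the state $\chi$. Jensen's inequality therefore yields
$$
\mathbb E\,e^{\operatorname{tr}H\Lambda}\le\exp\big(n\operatorname{tr}\rho(e^H-I)\big). \tag{7}
$$

Let $\Pi$ project onto the top $k$ eigenvectors of $\rho$. On its range, put $A=n\Pi\rho$, which is invertible there, and $\Lambda'=\Pi\Lambda\Pi$. We have $d_B(A,n\rho)\le k$ and $d_B(\Lambda,\Lambda')^2\le\operatorname{tr}\Pi^\perp\Lambda$. By Eq. (7) with $H=\Pi^\perp$, the latter is at most $3K^2$ except with probability $e^{-K^2}$.

It remains to compare $\Lambda'$ with $A$. Choose $Q\succeq0$ with $QAQ=\Lambda'$, and put $\delta^2=\operatorname{tr}A(Q-I)^2\ge d_B(\Lambda',A)^2$. Let $H=\min(Q-I,I)$. For every $x\ge0$, we have $\min(x-1,1)(x^2-1)\ge(x-1)^2$. Thus
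$$
\operatorname{tr}H(\Lambda'-A)\ge\delta^2,\qquad\operatorname{tr}AH^2\le\delta^2,\qquad\|H\|\le1 .
$$
If $\delta\ge t$, rescaling $H$ by $t/\delta$ shows that $\operatorname{tr}H(\Lambda'-A)\ge t^2$ somewhere on the convex body $\{H:\|H\|\le1,\ \operatorname{tr}AH^2\le t^2\}$.

This body has real dimension $k^2$, so it has a $1/2$-net of size $5^{k^2}$ in its own norm. At some net point the linear form is then at least $t^2/2$. For a fixed point, Eq. (7) applied to $H/4$ bounds this probability by $e^{-t^2/16}$. Taking $t=7K$ gives total probability at most $e^{-K^2}$. The triangle inequality finishes the proof. ∎

### D. Conditioning of the frame

Put $M_j=\nu_j-\nu_{j+1}$ for $j<r$, and $M_r=\nu_r$. Let $\Gamma_j=X_j^\dagger X_j$ be the Gram matrix of the first $j$ columns of $X$. Inverses of these leading blocks are padded with zeros to size $r\times r$.

The next bound is what keeps the cost of orthonormalization constant.

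**Lemma 8 (Conditioning).** Except with probability $O(e^{-w})$, the diagram is typical and
$$
S:=\sum_{j\le r}M_j\Gamma_j^{-1}\preceq C_*I
$$
for an absolute constant $C_*$. In particular, $X^\dagger X\succeq(L/C_*)I$.

*Proof.* Let $\Pi_u$ project onto the eigenvalues of $n\rho$ that exceed $u$. For $u\ge K$, Eq. (3) gives $\operatorname{rank}\Pi_u\le2k$ and $\operatorname{tr}(n\rho\Pi_u^\perp)\le2ku$.

*Photon counts below a threshold.* The state $\pi_\nu(\rho)$ commutes with the isotypic projectors of the unitary group of $\operatorname{ran}\Pi_u^\perp$. For each $u$, we may therefore condition on their label $\zeta$ before applying $\mathcal M_\nu$. Averaged over $\nu$, this label is the diagram of $\mathsf P(n\rho\Pi_u^\perp)$. By Lemma 1(a), $\zeta_1\le15u$ except with probability $e^{-13u}$. On that event, Eq. (2) gives $N_{\Pi_u^\perp,x}\le15u$ for every $x$.

Write $D_j=\operatorname{diag}(\nu_1,\dots,\nu_j)$ and $\tilde G_j=G_jD_j^{-1/2}$. We claim that, except with probability $O(e^{-w})$, $\nu$ is typical and
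$$
\big\|\tilde G_j^\dagger\Pi_K\tilde G_j-I\big\|\le C\sqrt{K/\nu_j}\quad(j\le r),\qquad\big\|(\Pi_K-\Pi_u)G\big\|^2\le Cu\quad(u\ge K). \tag{8}
$$

For the first bound, take a unit $y\in\mathbb C^j$ and a unit $x\propto D_j^{-1/2}y$. Then $a=\sum_i\nu_i|x_i|^2\ge\nu_j$ and $\|\Pi_K\tilde G_jy\|^2=\|\Pi_KGx\|^2/a$. The Gamma shape in (G1) differs from $N_{I,x}$ by at most $15K$. By (G2) and Bernstein's inequality, $\|\Pi_KGx\|^2=a\pm C\sqrt{aK}$ except with probability $4e^{-K}$. Take a union bound over nets and over $j$.

For the second bound, the Gamma shape is at most $17u$. Each net point satisfies the bound except with probability $2e^{-u}$. Take a union bound over a net and over $u=K,2K,4K,\dots$, and use monotonicity for the other values of $u$.

*Bounding one inverse.* Assume Eq. (8), fix $j$, and put $B_u=\tilde G_j^\dagger(\Pi_K-\Pi_u)\tilde G_j$. Then $0\preceq B_u\preceq2I$ and $B_u\preceq CuD_j^{-1}$. Monotonicity of the matrix geometric mean gives
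$$
B_u\preceq C\sqrt u\,D_j^{-1/2}. \tag{9}
$$

Choose $u_j=c\nu_j$ with $c$ so small that $\|B_{u_j}\|\le1/4$. Since $L/K$ is large, $u_j\ge K$. Put $Z=\Pi_{u_j}\tilde G_j$ and $A=Z^\dagger Z$. Then $A=I+E-B_{u_j}$, where $\|E\|\le C\sqrt{K/\nu_j}\le1/4$. In particular, $A\succeq I/2$.

We have $\Gamma_j\succeq Z^\dagger n\rho Z$. The matrix Cauchy–Schwarz inequality, with the inverse of $n\rho$ taken on $\operatorname{ran}\Pi_{u_j}$, gives
$$
\Gamma_j^{-1}\preceq A^{-1}Z^\dagger(n\rho)^{-1}ZA^{-1}.
$$
On that range, $(n\rho)^{-1}=\int_{u_j}^\infty(\Pi_{u_j}-\Pi_u)u^{-2}\,du$. Equation (9) therefore implies
$$
Z^\dagger(n\rho)^{-1}Z\preceq C(\nu_jD_j)^{-1/2}.
$$
For any $y$, we have $A^{-1}y-y=A^{-1}(B_{u_j}-E)y$, and hence
$$
\|A^{-1}y-y\|^2\le C\big(K\|y\|^2/\nu_j+\nu_j\,y^\dagger D_j^{-1}y\big).
$$
Combining the last three displays with $D_j\succeq\nu_jI$ gives
$$
\Gamma_j^{-1}\preceq C\big((\nu_jD_j)^{-1/2}+K\nu_j^{-2}I\big).
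$$

*Summing over $j$.* Comparison with integrals gives $\sum_{j\ge i}M_j\nu_j^{-1/2}\le2\sqrt{\nu_i}$ and $\sum_jM_j\nu_j^{-2}\le2/\nu_r$. Since $\nu_r\ge K$, the diagonal matrix that bounds $S$ has bounded entries. The final assertion follows from the term $j=r$. ∎

## V. EXACT ORTHONORMALIZATION

### A. Learning a Gram matrix exactly

Tomography of the ancilla would estimate $X^\dagger X$ only approximately. If the range of $X$ were known, we could heterodyne $X$, obtain a classical matrix $Y$, and prepare copies of $Y$. The next lemma does this without knowing the range, at a constant loss in the number of copies.

**Lemma 9 (Exact Gram matrix).** For all $N\ge r$, there is a channel with the following property. Let $X$ be any $N\times r$ matrix with $X^\dagger X\succeq aI$ and $a\ge r$. Let $Y=X+\Xi$, where the columns of $\Xi$ are independent standard complex Gaussian vectors in $\operatorname{ran}X$. On input $[X]$, the output is within trace distance $C^re^{-a/8}$ of the state consisting of the classical matrix $Y^\dagger Y$ together with $[Y/5]$, averaged over $\Xi$.

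*Proof.* It suffices to treat the input $|X\rangle$ and then average over phases.

*Step 1: a known subspace.* Suppose $N=r$. Let $\mathcal F=\operatorname{Fock}(\mathbb C^r\otimes\mathbb C^r)$, and let $\mathcal L$ be the $L^2$ space of the standard Gaussian measure on $r\times r$ matrices. Define $\mathcal V:\mathcal F\to\mathcal L\otimes\mathcal F$ by
$$
\mathcal V|X\rangle=\Big(Y\mapsto e^{\operatorname{tr}Y^\dagger X-\|X\|_F^2/2}\,|Y/5\rangle\Big).
$$
This is the Bargmann isometry followed by attaching a unit vector, so it is an isometry. Measuring $Y^\dagger Y$ on $\mathcal L$ and then discarding $\mathcal L$ gives exactly the desired output.

The map $\mathcal V$ intertwines the actions of $U(r)$ by left multiplication on matrices. Decompose
$$
\mathcal L=\bigoplus_\mu V_\mu(\mathbb C^r)\otimes\mathcal K_\mu ,
$$
where $\mu_1\ge\dots\ge\mu_r$ are integers of either sign. The matrix $Y^\dagger Y$ is invariant, so its measurement acts only on the multiplicity spaces $\mathcal K_\mu$. Let $\Pi_+$ project onto the polynomial representations, those with $\mu_r\ge0$.

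*Step 2: an unknown subspace.* Both
$$
\mathsf A(\mathcal H)=\operatorname{Fock}(\mathcal H\otimes\mathbb C^r)\quad\text{and}\quad\mathsf B(\mathcal H)=\Big(\bigoplus_{\mu_r\ge0}V_\mu(\mathcal H)\otimes\mathcal K_\mu\Big)\otimes\mathsf A(\mathcal H)
$$
decompose into spaces $V_\lambda(\mathcal H)$ with multiplicity spaces that do not depend on $\mathcal H$. By Schur's lemma, the contraction $\Pi_+\mathcal V:\mathsf A(\mathbb C^r)\to\mathsf B(\mathbb C^r)$ has the form $\bigoplus_\lambda I\otimes t_\lambda$.

The same operators $t_\lambda$ define a contraction $\mathcal V_N:\mathsf A(\mathbb C^N)\to\mathsf B(\mathbb C^N)$. For every isometry $J:\mathbb C^r\to\mathbb C^N$, it satisfies
$$
\mathcal V_N\,\mathsf A(J)=\mathsf B(J)\,\Pi_+\mathcal V .
$$
Our channel applies $\mathcal V_N$, completed by a failure outcome. It then measures $Y^\dagger Y$ on the spaces $\mathcal K_\mu$ and keeps only the last factor $\mathsf A(\mathcal H)$.

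Write $X=JX_0$ with $X_0$ square. The projector $\Pi_+$ commutes with the measurement. The error of the channel is therefore at most $\Pr[\mu_r<0]$ in the state $\mathcal V|X_0\rangle$.

*Step 3: the non-polynomial part is small.* Let $\Sigma=X_0X_0^\dagger$ have eigenvalues $\Sigma_1\ge\dots\ge\Sigma_r\ge a$. For a unit vector $x$, let $E_x$ be the generator on $\mathcal L$ of the subgroup $e^{i\theta xx^\dagger}$. Let $N_x$ be the corresponding photon number on the output $\mathcal F$. Put $s=x^\dagger\Sigma x$.

By the intertwining property, $E_x+N_x$ is Poisson with mean $s$. Given $Y$, the count $N_x$ is Poisson with mean $\|Y^\dagger x\|^2/25$. With $\theta=(e^2-1)/25$, it follows that
$$
\mathbb E\,e^{-2(E_x+N_x)}=e^{-(1-e^{-2})s},\qquad\mathbb E\,e^{2N_x}=(1-\theta)^{-r}e^{\theta s/(1-\theta)} .
$$
The two observables commute, so Cauchy–Schwarz gives $\mathbb E\,e^{-E_x}\le2^{r/2}e^{-s/4}$.

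Let $\Theta$ be the average of $e^{-E_x}$ over the unit sphere. In the eigenbasis of $\Sigma$, the vector $(|x_i|^2)_i$ is uniform on the simplex, and $s/4\ge a/8+\frac18\sum_{i<r}\Sigma_i|x_i|^2$. Integrating gives
$$
\mathbb E\,\Theta\le2^{r/2}e^{-a/8}(r-1)!\prod_{i<r}\frac8{\Sigma_i}. \tag{10}
$$

The operator $\Theta$ is invariant. On $V_\mu$ it is therefore a scalar $\Theta(\mu)$, equal to the normalized trace of $e^{-E_x}$. Restricted to $U(r-1)\times U(1)$, the space $V_\mu$ contains $V_{(\mu_1,\dots,\mu_{r-1})}$ with $U(1)$-weight $\mu_r$. Weyl's dimension formula yields
$$
\Theta(\mu)\ge e^{-\mu_r}\prod_{i<r}\frac{r-i}{\mu_i-\mu_r+r-i}. \tag{11}
$$

We also need an upper bound on $\mu$. Let $\lambda$ be the isotypic label of the total action on $\mathcal L\otimes\mathcal F$. It can be measured jointly with $\mu$, and it is distributed as the diagram of $\mathsf P(\Sigma)$. Since $\mathcal F$ is a polynomial representation, the Littlewood–Richardson rule gives $\mu_i\le\lambda_i$.

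By interlacing, $\lambda_i$ is at most the first row of the diagram obtained by restricting to the last $r-i+1$ eigenvectors of $\Sigma$. Lemma 1(a) then shows that $\mu_i\le15\Sigma_i$ for all $i$, except with probability $re^{r-15a}$.

If these inequalities hold and $\mu_r<0$, each denominator in Eq. (11) is at most $16\Sigma_i+|\mu_r|\le16\Sigma_ie^{|\mu_r|/r}$. Hence
$$
\Theta(\mu)\ge(r-1)!\prod_{i<r}\frac1{16\Sigma_i}.
$$
Markov's inequality and Eq. (10) now give
$$
\Pr[\mu_r<0]\le re^{r-15a}+(128\sqrt2)^re^{-a/8}. \qquad∎
$$

### B. Proof of Theorem 2

Take $n=C(m+w)$. Except with probability $e^{-n}$, a supply of $18n$ copies suffices to form $\mathsf P(9n\rho)$. Apply Lemma 6 and then, if $r\ge1$, Lemma 9.

On the event of Lemma 8, we may take $a=L/C_*$ in Lemma 9. Its error is at most $e^{-K}$ because $L/K$ is large. The matrix $\Xi$ is an $r\times r$ Gaussian matrix in the range of $X$, and $r\le K$. Thus $\|\Xi\|^2\le CK\le a/4$ except with probability $e^{-K}$, and then
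$$
Y^\dagger Y\succeq X^\dagger X/4 . \tag{12}
$$

*Orthonormalization.* Compute the Cholesky factorization $Y^\dagger Y=R^\dagger R$ with $R$ upper triangular. Then $W=YR^{-1}$ is exactly an isometry. The known matrix $T=R^{-1}D^{1/2}$ satisfies
$$
TT^\dagger=\sum_jM_j(Y_j^\dagger Y_j)^{-1}\preceq4S\preceq4C_*I,
$$
by Eq. (12) and Lemma 8. Filtering $[Y/5]$ by $T/(2\sqrt{C_*})$ gives $[c\,WD^{1/2}]$. This is a Poisson number of copies of $\psi_{q,W}$, where $\operatorname{diag}(q)=D/\operatorname{tr}D$. The algorithm declares failure if the filter is not a contraction.

*Accuracy.* Let $P_j$ and $P_j'$ project onto the ranges of $X_j$ and $Y_j$. Then
$$
\Lambda_r:=\sum_{i\le r}\nu_i|f_i\rangle\langle f_i|=\sum_jM_jP_j,\qquad WDW^\dagger=\sum_jM_jP'_j .
$$
Since $(I-P'_j)X_j=-(I-P'_j)\Xi_j$, we have
$$
d_B(P_j,P_j')^2\le\|P_j-P_j'\|_F^2=2\|(I-P'_j)P_j\|_F^2\le2\|\Xi_j\Gamma_j^{-1/2}\|_F^2 .
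$$
Summing with weights $M_j$ gives
$$
d_B(\Lambda_r,WDW^\dagger)^2\le2\operatorname{tr}(\Xi S\Xi^\dagger)\le CK^2.
$$
The omitted rows contribute $d_B(\Lambda,\Lambda_r)^2\le hL$. Lemma 7 and typicality now yield
$$
d_B(WDW^\dagger,n\rho)\le C(h+w), \tag{13}
$$
where $C$ may depend on the fixed constants $C_0,C_1$.

Report $\hat\eta=C'(h+w)^2/n$ for a sufficiently large constant $C'$. Normalizing Eq. (13) gives $d_B(\rho,\sigma)^2\le\hat\eta$. Typicality and Eq. (3) give $\hat\eta\le\eta_*$.

*Number of outputs.* If $\operatorname{tr}D\ge n/2$, at least $m$ copies survive except with probability $e^{-w}$, and we keep $m$ of them. Otherwise Eq. (13) forces $\hat\eta\ge2$. We may then output $q=(1)$ and copies of any fixed vector.

All exceptional events have total probability $O(e^{-w})$. Conditioning the ideal ensemble on their complement gives a state of the form (1). Increasing $w$ by a constant makes the error at most $e^{-w}$. ∎

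### C. Proof of Theorem 3

Put $\xi=\eta/30$. In round $b=0,1,\dots$, run Theorem 2 on fresh copies with
$$
m_b=2^b\lceil Cw^2/\eta\rceil,\qquad w_b=\lceil2^{b/2}w\rceil .
$$
Let $r'$ be the least index with $\sum_{i>r'}q_i\le5\xi$, and let $q'$ be the normalized first $r'$ entries of $q$. Stop when $\hat\eta\le\xi$ and $m_b\ge C(m(q')+w)$. Then filter the ancillas onto their first $r'$ indices. Except with probability $e^{-w}$, this leaves at least $m(q')$ copies.

The errors of all rounds sum to $O(e^{-w})$, and stopping depends only on classical outputs. We may therefore analyze the ideal outputs.

If $\hat\eta\le\xi$, the truncated state is within squared Bures distance $(1+2\sqrt5)^2\xi\le\eta$ of $\rho$. Also $\sum_i(\sqrt{q_i}-\sqrt{\alpha_i})^2\le\xi$. Hence $q$ has weight at most $4\xi$ beyond index $r_\xi$, so $r'\le r_\xi$.

Now consider the indices with $q_i<\lambda_\xi/4$. Those with $\alpha_i<\lambda_\xi$ have $\alpha$-weight at most $\xi$, and thus $q$-weight at most $4\xi$. The others satisfy $q_i\le(\sqrt{\alpha_i}-\sqrt{q_i})^2$, so their $q$-weight is at most $\xi$. All these indices are therefore removed, and every entry of $q'$ is at least $\lambda_\xi/4$.

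Finally, take $s=r_{c\eta}$ in Theorem 2, with $c\le1/30$ sufficiently small. Both stopping conditions hold once $m_b\ge C(\bar m+(r_{c\eta}+w)^2/\eta)$. The costs of the rounds form a geometric series. Increasing $w$ by a constant completes the proof. ∎

## VI. APPLICATIONS

### A. Several states: proof of Theorem 4

We use the following tomography bound [3]. A $d$-dimensional state can be learned to infidelity $\xi$, with failure probability $e^{-w}$, from $O((d^2+w)/\xi)$ copies.

Let $\xi$ be a sufficiently small multiple of $\eta$, depending on $p$. Run the rounds of Theorem 3 in lockstep on $\bar\rho$ and on each $\rho_a$, with accuracy $\xi$. Stop when all runs are certified and have enough outputs for the steps below. The top $r_*$ eigenvectors of the $\rho_a$ together span a space that carries all but $c_p\eta$ of $\bar\rho$. Every output spectrum therefore has at most $pr_*$ entries.

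Write the hidden purifications as matrices $X_0=W\operatorname{diag}(q)^{1/2}$ and $X_1,\dots,X_p$. The state $[\sqrt t X_0]\otimes[\sqrt tX_a]$ is the average over $\theta$ of $[\sqrt t(X_0,e^{i\theta}X_a)]$. Absorb this phase into $X_a$. Tomography of the ancilla of the combined state then estimates the Gram matrix of $(X_0,X_a)$ to Bures distance $\sqrt\xi$, using $O_p((r_*^2+w)/\xi)$ copies.

This estimate determines $\|X_a-X_0T\|_F$ to within $\sqrt{(1+p)\xi}$, simultaneously for all $T$ with $\|T\|\le\sqrt p$. Let $T_a$ minimize the estimated value over that set.

A good $T$ exists. Since $\rho_a\preceq p\bar\rho$, we can write $\sqrt{\rho_a}=\sqrt{\bar\rho}\,B_a$ with $\|B_a\|\le\sqrt p$. Uhlmann's theorem gives contractions $U_0,U_a$ with
$$
\|X_0U_0-\sqrt{\bar\rho}\|_F\le\sqrt\xi,\qquad\|X_a-\sqrt{\rho_a}\,U_a\|_F\le\sqrt\xi .
$$
The choice $T=U_0B_aU_a$ has error at most $(1+\sqrt p)\sqrt\xi$. Hence $\|X_a-X_0T_a\|_F\le C\sqrt{p\xi}$.

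Let $\hat\rho_a$ be the normalization of $\operatorname{diag}(q)^{1/2}T_aT_a^\dagger\operatorname{diag}(q)^{1/2}$. For small $\xi$, the trace before normalization is at least $1/2$, and both claimed inequalities follow. We reserve $m$ copies of $X_0$ for the output. ∎

### B. Spectral promises

**Corollary 10.** Consider a task that assigns a set of correct answers to each state. Suppose that, for every $q$, some algorithm solves the task with probability $\gamma$ on all states of spectrum exactly $q$, using $m(q)$ copies. Then a single algorithm, given no promise on $\rho$, returns with probability at least $\gamma-e^{-w}$ an answer that is correct for some $\sigma$ with $d_B(\rho,\sigma)^2\le\eta$. Its cost is that of Theorem 3.

*Proof.* Apply Theorem 3, read $q$, discard the ancillas, and run the algorithm for $q$. ∎

Promises on the rank or the smallest eigenvalue are special cases. They are replaced by $r_{c\eta}$ and $\lambda_{c\eta}/4$. The given algorithm need not be robust in any way, and it may also use the Schmidt-form purifications.

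### C. Preparing functions of states

**Corollary 11.** In Theorems 2–4, let $\omega$ be any state on $\mathbb C^r$ and a reference system, chosen after reading the classical output. Suppose its marginal on $\mathbb C^r$ is at most $\kappa\operatorname{diag}(q)$. Then each copy of $\psi_{q,W}$ can be converted exactly into $(W\otimes I)\omega(W\otimes I)^\dagger$, with heralded success probability $1/\kappa$.

*Proof.* Write a purification of $\omega$ as a matrix $\Phi$ with $r$ rows. Filter by the contraction $(\kappa\operatorname{diag}(q))^{-1/2}\Phi$ and discard the purifying system. ∎

For example, this prepares each eigenvector $\phi_i$ at rate $q_i$. It prepares the normalization of $g(\sigma)$ for any nonnegative $g$ with $g(0)=0$ and $g(\sigma)\ne0$, with no continuity assumption on $g$. With Theorem 4, it prepares at a constant rate a pair of purifications of $W\hat\rho_1W^\dagger$ and $W\hat\rho_2W^\dagger$ that attain their Uhlmann fidelity.

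### D. Nonlinear properties

**Corollary 12.** Let $\varepsilon\in(0,1/2)$. The following quantities can be estimated to additive error $\varepsilon$ with probability $2/3$, without knowledge of the ranks that appear in the bounds.

(a) $\operatorname{tr}[O\rho f(\rho)]$, using $O(r_{c\varepsilon^2}^2/\varepsilon^2)$ copies. Here $O$ is a known observable with $\|O\|\le1$, and $u(t)=tf(t^2)$ is $1$-Lipschitz with $u(0)=0$.

(b) The relative entropy $D(\rho_1\|\rho_2)$ of two unknown states, given a constant $\kappa$ with $\rho_1\preceq\kappa\rho_2$, using $O(\max_ar_{c\delta^2}(\rho_a)^2/\delta^2)$ copies. Here $\delta=c\varepsilon/(\kappa+\log(1/\varepsilon))$.

*Proof.* (a) Lipschitz functions of Hermitian matrices are Lipschitz in Frobenius norm, and $\rho f(\rho)=\sqrt\rho\,u(\sqrt\rho)$. Therefore $\|\rho f(\rho)-\sigma f(\sigma)\|_1\le2\sqrt2\,d_B(\rho,\sigma)$. Use Theorem 3 with $\eta=c\varepsilon^2$ and $m=C/\varepsilon^2$. On each output, measure $O$ and the index $i$, and multiply the result by $f(q_i)$. This is an unbiased estimate of $\operatorname{tr}[O\sigma f(\sigma)]$ with absolute value at most one.

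(b) Frenkel's formula [19], in the form given in Ref. [20], states that
$$
D(\rho_1\|\rho_2)=\int_1^\infty\Big(\frac{\operatorname{tr}(\rho_1-\gamma\rho_2)_+}{\gamma}+\frac{\operatorname{tr}(\rho_2-\gamma\rho_1)_+}{\gamma^2}\Big)d\gamma .
$$
The first term vanishes for $\gamma>\kappa$, and stopping the second at $\gamma=1/\delta$ costs at most $\delta$. Evaluate the truncated integrals on the matrices from Theorem 4 with $\eta=\delta^2$. They are invariant under $W$, and each numerator changes by at most $(1+\gamma)\delta$. The total error is $O(\delta(\kappa+\log(1/\delta)))$. ∎

Part (a) includes the soft threshold $f(x)=x/(2(x+x_0))$, uniformly in $x_0>0$. For states of rank $r$ it costs $O(r^2/\varepsilon^2)$ copies, whereas the worst-case scaling of the cutoff method of Ref. [1] is $\tilde O(r^2/\varepsilon^4)$. For general spectra the two bounds use tails of different weights, $\varepsilon^2$ and $\varepsilon$, so we do not claim that ours is always smaller.

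## VII. OPTIMALITY

*Proof of Theorem 5.* For a pure input, the $\mathcal H$ part of each output has squared fidelity at least $0.9-\eta$ with the input. The optimal single-clone fidelity of an $n\to m$ cloner with $m>n$ tends to $n/m$ as $N\to\infty$ [21]. Hence $n=\Omega(m)$.

For the other term, take $N=r$, which we may assume is even. There are $e^{cr^2}$ projectors $P$ of rank $r/2$ whose pairwise trace-norm distances are at least $c_0r$, for an absolute constant $c_0>0$ [2]. Put
$$
\rho_P=\frac{I+\epsilon(2P-I)}r,\qquad\epsilon=C_2\sqrt\eta,
$$
where $C_2$ is a large constant.

Diagonalize $\rho_P$, and let $P'$ project onto $\phi_1,\dots,\phi_{r/2}$. We have $\|\sigma-\rho_P\|_1\le2\sqrt\eta$, and the same bound holds for the sorted spectra. Therefore $\|\sigma-\rho_{P'}\|_1\le2\sqrt\eta$, and so $\|P-P'\|_1/r\le2/C_2$. It follows that
$$
\Big\|\sum_{i\le r/2}q_i|\phi_i\rangle\langle\phi_i|-\frac{1+\epsilon}rP\Big\|_1\le2\sqrt\eta+\frac4{C_2}.
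$$

The operator on the left is obtained from $\psi_{q,W}$ by projecting and tracing out the ancilla. Since $\psi_{q,W}$ has dimension at most $r^2$, tomography on $m\ge Cr^2$ outputs learns it to any fixed accuracy. For large $C_2$ and small $\eta$, we thus identify $P$ with probability at least $0.8$.

The Holevo information of $n$ input copies is at most $nD(\rho_P\|I/r)\le n\epsilon^2$. Fano's inequality gives $n=\Omega(r^2/\eta)$. ∎

Theorem 2 with $\max(m,Cr^2/\eta)$ outputs matches this bound. For smaller $m$ we do not have a matching bound. However, $q$ alone estimates the spectrum. The lower bound of Ref. [15] therefore shows that the term $r^2/\eta$ can be improved by at most a factor $O(\log^2r)$ when $\eta\le1/\log^2r$.

## VIII. CONCLUSION

Copies of an unknown state can be converted, at a constant rate, into the exact spectral decomposition of a nearby random state. The accuracy is governed by the spectral tail and is certified by the number of rows of one Young diagram. For tasks that tolerate this perturbation, the rank, the smallest eigenvalue and the entire spectrum can all be supplied by a first stage that does not depend on the task.

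Three questions remain. We have not optimized the conversion rate, and it would be interesting to know whether it can approach one. We have not bounded the gate complexity of the channel in Lemma 9. Finally, the exact copy complexity for fewer than $r^2$ outputs is open.

## APPENDIX A: PROOF OF LEMMA 1

The diagram of $\mathsf P(A)$ has the law of the Robinson–Schensted–Knuth shape of a random word [18]. In this word, letter $i$ arrives during the time interval $[0,1]$ as a Poisson process whose rate is the $i$th eigenvalue $a_i$ of $A$. The first row is the length of the longest weakly increasing subsequence. The number of rows is the length of the longest strictly decreasing subsequence.

(a) Let $p=\lceil15u\rceil$. The expected number of weakly increasing subsequences of length $p$ is
$$
\frac1{p!}\sum_{i_1\le\dots\le i_p}a_{i_1}\cdots a_{i_p}\le\frac{(2u)^p}{p!}\prod_i\Big(1-\frac{a_i}{2u}\Big)^{-1}\le\Big(\frac{2e}{15}\Big)^pe^{\operatorname{tr}A/u}.
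$$
Since $2e/15<1/e$, the claim follows.

(b) A strictly decreasing subsequence uses at most $k\le y$ of the first $k$ letters. The remaining letters have total rate $t\tau_k\le y^2$. With $p=\lceil5y\rceil$, the expected number of strictly decreasing subsequences of length $p$ among them is at most $y^{2p}/(p!)^2\le(e/5)^{2p}\le e^{-y}$.

(c) Put $s=k-1$ and assume $s\ge1$, so that $n\tau_s>s^2$. There are $g=\lceil s/2\rceil$ disjoint intervals of letters, each with total rate at least $s$. If $n\alpha_s\ge s$, use single letters. Otherwise group the letters beyond $s$ greedily into intervals with rates in $[s,2s)$.

Divide time into $g$ equal parts, and pair them with the letter intervals in decreasing order. Each part contains a letter from its interval with probability at least $1-1/e$, independently of the others. These letters form a strictly decreasing subsequence. Hoeffding's inequality gives $\Pr[h<g/4]\le e^{-g/4}$, which implies the claim. ∎

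## REFERENCES

[1] J. Kato, A. Tanji, H. Harada, K. Wada, K. Ito, and N. Yamamoto, *Adaptive identification of low-degree polynomials in quantum singular value transformation: application to nonlinear quantum properties estimation*, arXiv:2606.10994.

[2] J. Haah, A. W. Harrow, Z. Ji, X. Wu, and N. Yu, *Sample-optimal tomography of quantum states*, IEEE Trans. Inf. Theory **63**, 5628 (2017).

[3] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, *Mixed state tomography reduces to pure state tomography*, arXiv:2511.15806.

[4] S. Lloyd, M. Mohseni, and P. Rebentrost, *Quantum principal component analysis*, Nat. Phys. **10**, 631 (2014).

[5] A. Gilyén, Y. Su, G. H. Low, and N. Wiebe, *Quantum singular value transformation and beyond*, STOC (2019).

[6] S. Kimmel, C. Y.-Y. Lin, G. H. Low, M. Ozols, and T. J. Yoder, *Hamiltonian simulation with optimal sample complexity*, npj Quantum Inf. **3**, 13 (2017).

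[7] J. I. Cirac, A. K. Ekert, and C. Macchiavello, *Optimal purification of single qubits*, Phys. Rev. Lett. **82**, 4344 (1999).

[8] Z. Li, E. Theil, A. W. Harrow, and I. Chuang, *Quantum purity amplification for arbitrary eigenstates and multiple outputs*, arXiv:2605.21570.

[9] Y. Yuan, M. Minervini, M. M. Wilde, and N. Liu, *Quantum principal component analysis without eigenvector recovery*, arXiv:2605.27942.

[10] A. Pelecanos, J. Spilecki, E. Tang, and J. Wright, *The Keyl–Werner algorithm is not optimal for spectrum estimation*, arXiv:2607.27117.

[11] E. Tang, J. Wright, and M. Zhandry, *Conjugate queries can help*, arXiv:2510.07622.

[12] S. Yoshida, A. Soeda, and M. Murao, *Universal construction of decoders from encoding black boxes*, Quantum **7**, 957 (2023).

[13] A. Lowe and X. Tan, *Random dimension reduction and learning symmetric properties of quantum states*, arXiv:2606.23592.

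[14] Z. Chen, M. Gao, and Q. Wang, *Optimal von Neumann entropy estimation*, arXiv:2608.11151.

[15] Q. Wang, *A unified complexity framework for quantum property testing*, arXiv:2608.02600.

[16] M. Keyl, *Quantum state estimation and large deviations*, Rev. Math. Phys. **18**, 19 (2006).

[17] M. Christandl, R. König, G. Mitchison, and R. Renner, *One-and-a-half quantum de Finetti theorems*, Commun. Math. Phys. **273**, 473 (2007).

[18] R. O'Donnell and J. Wright, *Quantum spectrum testing*, STOC (2015); *Efficient quantum tomography*, STOC (2016).

[19] P. E. Frenkel, *Integral formula for quantum relative entropy implies data processing inequality*, Quantum **7**, 1102 (2023).

[20] C. Hirche and M. Tomamichel, *Quantum Rényi and $f$-divergences from integral representations*, Commun. Math. Phys. **405**, 208 (2024).

[21] M. Keyl and R. F. Werner, *Optimal cloning of pure states, testing single clones*, J. Math. Phys. **40**, 3283 (1999).
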